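\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gap}{\mathrm{Gap}^*}
\DeclareMathOperator{\tr}{tr}

\title{\bf Infeasibility of Order $\sqrt n/K$ at the Optimal Gap Rate\\ for Stochastic Nash Games with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

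\begin{abstract}
We study monotone stochastic Nash games and variational inequalities in $\R^n$ with $J$ convex constraints, when each iteration sees one sample of the mapping and one randomly drawn constraint. Under the Slater condition, Alizadeh, Jalilzadeh and Yousefian proved that the dual gap and the average constraint violation can both be made $\mathcal O(\log K/\sqrt K)$ in expectation after $K$ iterations. From the same information we obtain a gap of $\mathcal O(1/\sqrt K)$ and an average violation of
$\mathcal O\big((\min\{\sqrt n,\sqrt K\}+\log K\log\log K)/K\big)$.
No constraint qualification is needed, and the constants depend neither on $J$ nor on Lagrange multipliers. When a multiplier exists, the violation is $\mathcal O(\sqrt n/K)$ up to a term of order $K^{-3/2}$. We also show that every method with gap $\mathcal O(1/\sqrt K)$ has worst-case violation $\Omega(\min\{\sqrt n,\sqrt K\}/K)$ for $n\ge2$. Both rates are therefore optimal up to constants whenever $n\ge(\log K\log\log K)^2$. In smaller dimensions, a variant comes within a factor $\mathcal O((\log\log K)^2)$ of the lower bound.
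\end{abstract}

\section{Introduction}\label{sec:intro}
Equilibrium models of markets and networks often combine uncertain costs with a very long list of resource constraints. Consider $N$ players, where player $i$ chooses $x_i$ in a simple convex set $X_i$ to solve
\[
\min_{x_i\in X_i}\ \E[h_i(x_i,x_{-i},\xi)]\qquad\text{subject to}\qquad f_j(x_i,x_{-i})\le0,\quad j=1,\dots,J .
\]
Each expected cost is convex and differentiable in the player's own strategy, and each $f_j$ is jointly convex. Stacking the players' partial gradients gives a mapping $F$. The solutions of the variational inequality (VI) defined by $F$ and the constraints are the variational equilibria of the game. If each constraint involves only one player, they are exactly its Nash equilibria \cite{FK}. Constrained convex--concave minimax problems are a special case with monotone $F$.

When $J$ is large, even one pass through the constraints is expensive. We ask what can be achieved with $K$ samples of $F$ and $K$ evaluations of randomly drawn constraints, each returning one value and one subgradient.

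\medskip\noindent\textbf{Existing methods and research gap.}
Our starting point is the randomized Lagrangian stochastic approximation method (RLSA) of Alizadeh, Jalilzadeh and Yousefian \cite{AJY}. Their Theorem~1 bounds the expected dual gap and the expected average violation $J^{-1}\sum_j[f_j]_+$ by $\mathcal O(\log K/\sqrt K)$. It assumes the Slater condition, and its constants involve a Lagrange multiplier.

Boob, Deng and Khalafi \cite{BDK} obtain $\mathcal O(1/\sqrt K)$ for gap and infeasibility while processing all constraints in each iteration; see \cite{TB} for semi-infinite constraints. Cui and Shanbhag \cite{CS} obtain this order by projecting onto sampled constraint sets. Chakraborty and Nedi\'c \cite{CN} take $N_k$ sampled feasibility steps in iteration $k$. Their gap is $\mathcal O(1/\sqrt K)$ and their infeasibility decays geometrically in $N_k$, under an error bound whose constant in general grows with $J$.

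Constrained online learning avoids regularity assumptions. It gives $\mathcal O(\sqrt K)$ regret with $\mathcal O(\sqrt K\log K)$ cumulative violation \cite{SV,YLL}, which after averaging is again an infeasibility of $\mathcal O(\log K/\sqrt K)$. Geometric arguments for that problem appear in \cite{BMV,SC}, and \cite{BMV} goes below $\sqrt K$ cumulative violation in the plane.

Rates of order $1/K$ are known for two neighboring problems. The solution of a convex program with $K$ sampled constraints violates a fresh constraint with probability at most $n/(K+1)$ \cite{CC}, but this requires a known objective and an exact solution of the sampled program. The cutting-plane game of \cite{Gol} was recently solved with regret $\mathcal O(\sqrt n)$ \cite{Sak,Gup}, which gives violation $\mathcal O(\sqrt n/K)$ for pure feasibility, that is, for $F=0$. We know of no earlier result that attains this order together with the optimal gap for a noisy monotone mapping. Table~\ref{tab} gives an overview.

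\begin{table}[t]
\centering\small
\caption{Rates for stochastic monotone VIs. The papers \cite{BDK,CN} use different measures of infeasibility: the norm of the violation vector and the distance to the feasible set. Here $\kappa=\min\{\sqrt n,\sqrt K\}$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Ref. & Constraints/iter. & Regularity & Gap & Infeasibility\\\hline
RLSA \cite{AJY} & 1 & Slater & $\log K/\sqrt K$ & $\log K/\sqrt K$\\\hline
\cite{BDK} & $J$ & multiplier & $1/\sqrt K$ & $1/\sqrt K$\\\hline
\cite{CN} & $N_k$ & error bound & $1/\sqrt K$ & geometric in $N_k$\\\hline
\cite{SV}, averaged & 1 & none & $1/\sqrt K$ & $\log K/\sqrt K$\\\hline
Theorem~\ref{thm:rates} & 1 & none & $1/\sqrt K$ & $(\kappa+\log K\log\log K)/K$\\\hline
Theorem~\ref{thm:rates} & 1 & multiplier & $1/\sqrt K$ & $\sqrt n/K+\mathcal O(K^{-3/2})$\\\hline
Theorem~\ref{thm:lower} & 1 & Slater & $1/\sqrt K$ & $\Omega(\kappa/K)$\\\hline
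\end{tabular}
\end{table}

\medskip\noindent\textbf{Main contributions.}
We keep the oracle and the two error measures of \cite{AJY}.

\noindent(i) {\it A faster rate under weaker assumptions.} Theorem~\ref{thm:rates} removes the logarithm from the gap and improves the infeasibility from $\log K/\sqrt K$ to $(\sqrt n+\log K\log\log K)/K$. The Slater condition is replaced by feasibility. Under the assumptions of \cite{AJY}, the infeasibility is $\mathcal O(\sqrt n/K)$ once $K$ exceeds an explicit threshold.

\noindent(ii) {\it A matching lower bound.} Theorem~\ref{thm:lower} shows that the order $\min\{\sqrt n,\sqrt K\}/K$ cannot be improved uniformly in $J$. This holds even for affine constraints, a known Slater point, and adaptively chosen constraint indices.

Two devices give the upper bound. The first is a regularizer built from inscribed ellipsoids at all dyadic scales, for which a violation of size $v$ lowers the regret bound by $v/(8\sqrt n)$. Its one-scale estimate adapts the volume argument of Tarasov, Khachiyan and Erlikh \cite{TKE}. Several scales are also combined, in other ways, in \cite{Gol,Sak}. The second device is a schedule that finds the right weight for $F$ from the observed violations. It uses an alternative familiar from switching subgradient methods \cite{Pol,LZ}: either much weight accumulates, or the regret is negative.

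Our rates count oracle calls. An iteration of the faster method solves a convex program and costs more than an iteration of RLSA. A second version uses one projection onto $X$ per iteration, as RLSA does, and achieves $\mathcal O(1/\sqrt K)$ in both measures without a constraint qualification.

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} sets up the problem and the regularizer, and Section~\ref{sec:alg} describes the method. The upper and lower bounds are in Section~\ref{sec:rate}. Section~\ref{sec:conc} says what remains open, and Section~\ref{sec:app} proves three auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, $[t]_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between occurrences. With $F(x)=\E[F(x,\xi)]$, the problem is
\begin{equation}\label{prob}\tag{cSVI}
\begin{gathered}
\text{find }x^*\in\cX\text{ with }F(x^*)^T(y-x^*)\ge0\text{ for all }y\in\cX,\\
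\cX\triangleq\{x\in X: f_j(x)\le0,\ j=1,\dots,J\}.
\end{gathered}
\end{equation}

\begin{assumption}[Problem properties]\label{as:problem}
(i) The set $X\subset\R^n$ is compact and convex, with diameter at most $D$.
(ii) On $X$, the mapping $F$ is continuous and monotone, and $\|F\|\le C_F$.
(iii) Each $f_j$ is finite and convex on a neighborhood of $X$, and its subgradients on $X$ have norm at most $C_f$.
(iv) The set $\cX$ is nonempty.
\end{assumption}

\begin{definition}[Error measures]
For $x\in X$, let
\[
\Gap(x)\triangleq\sup_{y\in\cX}F(y)^T(x-y),\qquad V(x)\triangleq\frac1J\sum_{j=1}^J[f_j(x)]_+ .
\]
\end{definition}
Both functions are convex and continuous. By Minty's lemma, $x$ solves \eqref{prob} exactly when $V(x)=0$ and $\Gap(x)\le0$. The gap can be negative at infeasible points, so we bound its positive part.

\begin{assumption}[Random samples]\label{as:samples}
The variables $\xi_k$ and $j_k$, $k\ge0$, are independent, and $j_k$ is uniform on $\{1,\dots,J\}$. For all $x\in X$, we have $\E[F(x,\xi_k)]=F(x)$ and $\E\|F(x,\xi_k)-F(x)\|^2\le\nu^2$.
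\end{assumption}

Put $G\triangleq(C_F^2+\nu^2)^{1/2}$. The method knows the positive bounds $D$, $G$ and $C_f$.

\begin{remark}[Multipliers]\label{rem:mult}
One of our bounds improves if there are $x^*\in\cX$ and $\Lambda\ge0$ with
\begin{equation}\label{eq:mult}
F(x^*)^T(x-x^*)\ge-\Lambda\,(G/C_f)\,V(x)\qquad\text{for all }x\in X.
\end{equation}
We set $\Lambda=\infty$ if there is no such pair. Under the Slater condition, a solution $x^*$ has a multiplier $\lambda^*\ge0$ with $F(x^*)^T(x-x^*)+J^{-1}\sum_j\lambda^*_jf_j(x)\ge0$ on $X$ \cite[Lemma~1]{AJY}. Then \eqref{eq:mult} holds with $\Lambda=C_f\|\lambda^*\|_\infty/G$. The method does not use $\Lambda$.
\end{remark}

\begin{remark}[Normalization]\label{rem:norm}
Translate and rescale the variable so that $0\in X$ and $X$ has diameter at most $1$. Divide $F$ by $G$ and each $f_j$ by $C_fD$. This divides $\Gap$ by $GD$, divides $V$ by $C_fD$, and preserves $\Lambda$. We describe the method and prove the upper bounds in these units, so $D=G=C_f=1$. In particular $\|x\|\le1$ on $X$. Since a feasible point exists, also $[f_j]_+\le1$ on $X$.
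\end{remark}

A \emph{cut} is an affine function $c$ with $\|\nabla c\|\le1$ and $c\le0$ on $\cX$. Every linearization of a constraint at a point of $X$ is a cut.

\begin{definition}[Multiscale barrier]
Let $\cC$ be a finite set of cuts and $\tau\in(0,1]$. Call a positive definite matrix $Q$ \emph{admissible} for $(\cC,x)$ at scale $\tau$ if
\[
\sqrt{\nabla c^TQ\nabla c}\le\tau-\sqrt n\,c(x)\qquad\text{for all }c\in\cC .
\]
With $\inf\emptyset=\infty$ and $i_K=\lceil\log_2K\rceil$, define
\begin{align*}
B_\tau^{\cC}(x)&\triangleq n\|x\|^2+\inf\{\tr Q-\log\det Q-n:\ Q\text{ admissible}\},\\
R^{\cC}(x)&\triangleq\|x\|^2+\frac1n\sum_{i=0}^{i_K}2^{-i}B^{\cC}_{2^{-i}}(x).
\end{align*}
\end{definition}
An admissible matrix describes an ellipsoid centered at $x$ that satisfies all cuts up to $\tau/\sqrt n$. This relaxation keeps the barrier bounded on $\cX$, even when $\cX$ has no interior. The next lemma, proved in Section~\ref{sec:app}, contains the geometry we need.

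\begin{lemma}\label{lem:barrier}
Let $\cC\subseteq\cC'$ be finite sets of cuts.
\begin{enumerate}
\item[(a)] $R^{\cC}\ge0$ on $X$, and $R^{\cC}\le6$ on $\cX$.
\item[(b)] For $x,x'\in X$ and $m=(x+x')/2$, we have $2B^{\cC}_\tau(m)\le B^{\cC}_\tau(x)+B^{\cC'}_\tau(x')$.
\item[(c)] If some $c\in\cC'$ has $\sqrt n\,c(x)\ge\tau$, then $2\log(9/8)$ may be subtracted from the right-hand side in (b).
\end{enumerate}
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
A \emph{run} is a sequence of steps that starts from $x_0=0$ and $\cC_0=\emptyset$. Step $k$ has a weight $\gamma_k\ge0$, chosen before its samples are drawn. The step observes
\[
g_k=F(x_k,\xi_k),\qquad v_k=[f_{j_k}(x_k)]_+,\qquad a_k\in\partial f_{j_k}(x_k).
\]
It then applies one of two updates, the same one throughout. Each update comes with a parameter $\kappa$.

\smallskip\noindent{\it Projection update, $\kappa=\sqrt K$.} As in random feasibility methods \cite{Ned}, set
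\[
x_{k+1}=\Pi_X\big[x_k-\gamma_kg_k-\tfrac12v_ka_k\big].
\]

\noindent{\it Barrier update, $\kappa=\sqrt n$.} If $v_k>0$, obtain $\cC_{k+1}$ by adding the cut $c_k(x)=v_k+a_k^T(x-x_k)$ to $\cC_k$. Otherwise let $\cC_{k+1}=\cC_k$. Then choose $x_{k+1}\in X$, by a fixed measurable rule, such that
\begin{equation}\label{eq:update}
\Psi_{k+1}(x_{k+1})\le\inf_X\Psi_{k+1}+\frac1{2K},\qquad\text{where}\quad
\Psi_k(x)\triangleq\sum_{i<k}\gamma_ig_i^Tx+R^{\cC_k}(x).
\end{equation}
This is dual averaging \cite{Nes} with a growing regularizer. Substituting $Q=E^2$ with $E\succ0$ turns \eqref{eq:update} into a convex program in $x$ and $i_K+1$ matrices. Solving it requires no further access to $F$ or to the $f_j$.

\smallskip
To choose the weights, let $K\ge256$ and put
\[
L=\lfloor\log_4K\rfloor-2,\qquad M=4^L,\qquad\Theta=144\kappa ,
\]
so that $16M\le K<64M$. To each integer \emph{level} $\ell\le L$ we assign a length and a weight,
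\[
T_\ell=\big\lceil M\big(2^{(\ell-L)/2}+1/q\big)\big\rceil,\qquad\omega_\ell=2^\ell/T_\ell,
\]
as well as a threshold $\theta_\ell$. There are two schedules:
\[
\text{ladder: } q=L,\ \ \theta_\ell=\Theta T_\ell/M;\qquad\qquad
\text{bisection: } q=\lceil\log_2(L+1)\rceil,\ \ \theta_\ell=\Theta .
\]
A \emph{block} at level $\ell$ consists of consecutive steps of weight $\omega_\ell$. It ends and \emph{fails} as soon as the sum of its values $v_k$ reaches $\theta_\ell$. If it completes $T_\ell$ steps without failing, it ends and \emph{passes}. A passed block thus has total weight $2^\ell$.

\begin{algorithm}[t]
\caption{Constraint sampling with adaptive weights}\label{alg}
\begin{algorithmic}[1]
\State Make a run of $M$ steps with weight $0$. Let $z$ be the average of its $M$ query points.
\If{the schedule is the ladder}
\State Start a new run and set $\ell=0$.
\Repeat
\State Extend the run by a block at level $\ell$.
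\State Set $\ell\leftarrow\ell+1$ if the block passes, and $\ell\leftarrow\ell-1$ if it fails.
\Until{$\ell=L+1$, or the sum of all $v_k$ in this run is at least $\Theta$}
\State Retain all blocks.
\Else
\State Set $\ell_-=0$ and $\ell_+=L+1$.
\While{$\ell_+-\ell_->1$}
\State Make a new run consisting of one block at level $\ell=\lfloor(\ell_-+\ell_+)/2\rfloor$.
\State Set $\ell_-\leftarrow\ell$ if the block passes, and $\ell_+\leftarrow\ell$ if it fails.
\EndWhile
\State Retain the block at level $\ell_-$ if $\ell_-\ge1$, and the block at level $\ell_+$ if $\ell_+\le L$.
\EndIf
\State Let $\cK$ be the set of steps in retained blocks, and $W=1+\sum_{k\in\cK}\gamma_k$.
\State \Return $\bar x_K=\big(z+\sum_{k\in\cK}\gamma_kx_k\big)/W$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the complete method. Except when discussing a single run, we number all its steps consecutively. Let $\cF_k$ be the history before step $k$. A random set $\cB\subseteq\{0,\dots,K-1\}$ of steps is \emph{predictable} if $\{k\in\cB\}\in\cF_k$ for every $k$. The $i$th run and the $i$th block are predictable, as is the bisection block at a given level. Such a set is taken to be empty if it is never executed.

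\begin{definition}[Stochastic errors]
Let $e_k=g_k-F(x_k)$. For a set $\cB$ of steps, put
\begin{align*}
Y(\cB)&\triangleq\sum_{k\in\cB}\gamma_k^2\|g_k\|^2+\frac12\Big\|\sum_{k\in\cB}\gamma_ke_k\Big\|^2+\frac12\Big(\sum_{k\in\cB}\gamma_ke_k^Tx_k\Big)^2,\\
Z(\cB)&\triangleq\Big[\sum_{k\in\cB}\big(\tfrac12V(x_k)-v_k\big)\Big]_+ .
\end{align*}
\end{definition}

\begin{lemma}\label{lem:errors}
Let $\cB$ be predictable and $Y_k=Y(\cB\cap\{0,\dots,k-1\})$. Then
\begin{enumerate}
\item[(a)] $\E[Y_{k+1}\mid\cF_k]\le Y_k+2\gamma_k^2\mathbf 1\{k\in\cB\}$;
\item[(b)] $\mathbb P(Z(\cB)>t)\le e^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\section{Convergence and rate analysis}\label{sec:rate}
We first record what the schedules guarantee on every sample path. Write $S\triangleq\sum_{k\in\cK}v_k$. Lemmas~\ref{lem:errors} and~\ref{lem:schedule} are proved in Section~\ref{sec:app}.

\begin{lemma}\label{lem:schedule}
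Both schedules satisfy (a)--(d), and the ladder also satisfies (e).
\begin{enumerate}
\item[(a)] $\omega_\ell\le2^{\ell/2}M^{-3/4}\le M^{-1/2}$ and $\sum_{\ell\le L}\omega_\ell\le4M^{-1/2}$.
\item[(b)] At most $14q$ blocks and at most $15M\le K$ steps are executed.
\item[(c)] The sum of $2^\ell$ over the retained blocks, $\ell$ being the level of the block, is at most $3W$.
\item[(d)] $W\ge\sqrt M$ or $S\ge\Theta$.
\item[(e)] $S\le3\Theta+1$ and $W\le16\sqrt M$. For $k\in\cK$ we have $\gamma_k\le M^{-3/4}\sqrt{W_k}$, where $W_k=1+\sum_{i\in\cK,\,i<k}\gamma_i$.
\end{enumerate}
\end{lemma}

The central estimate says that observed violations are subtracted from the regret bound.

\begin{proposition}\label{prop:run}
For either update, every run of $t\le K$ steps satisfies, for all $y\in\cX$,
\begin{equation}\label{eq:run}
\sum_{k<t}\gamma_kg_k^T(x_k-y)+\frac1{8\kappa}\sum_{k<t}v_k\le7+\sum_{k<t}\gamma_k^2\|g_k\|^2 .
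\end{equation}
\end{proposition}

\begin{proof}
{\it Projection update.} Convexity gives $v_ka_k^T(x_k-y)\ge v_k^2$. Since the projection is nonexpansive,
\[
\tfrac12\|x_{k+1}-y\|^2\le\tfrac12\|x_k-y\|^2-\gamma_kg_k^T(x_k-y)+\gamma_k^2\|g_k\|^2-\tfrac14v_k^2 .
\]
Sum over $k$ and use $v_k^2/4\ge v_k/(8\sqrt K)-1/(64K)$.

{\it Barrier update.} Let $\mu_k=\inf_X\Psi_k$, which is finite by Lemma~\ref{lem:barrier}(a). We have $\mu_0=\Psi_0(x_0)=0$. Fix $k$ and a point $x'\in X$ with $\Psi_{k+1}(x')<\infty$. Put
\[
\rho=\|x'-x_k\|,\qquad u=\sqrt n\,v_k,\qquad s=\sum_{0\le i\le i_K:\ 2^{-i}\le u}2^{-i}.
\]
Apply Lemma~\ref{lem:barrier} to $\cC_k\subseteq\cC_{k+1}$ and the points $x_k,x'$. We use part (c) at the scales counted in $s$, and part (b) at the others. Together with the parallelogram identity for the term $\|x\|^2$, and $2\log(9/8)\ge1/8$, this gives
\begin{equation}\label{eq:mid}
2\mu_k\le2\Psi_k\Big(\frac{x_k+x'}2\Big)\le\Psi_k(x_k)+\Psi_{k+1}(x')-\gamma_kg_k^Tx'-\frac{\rho^2}2-\frac s{8n}.
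\end{equation}
We claim that
\begin{equation}\label{eq:gain}
\frac{\rho^2}4+\frac s{8n}\ge\frac{v_k}{8\sqrt n}-\frac1{8K}.
\end{equation}
If $u<2^{-i_K}$, the right-hand side is negative. If $2^{-i_K}\le u<2$, let $\tau$ be the largest scale counted in $s$. Then $s=2\tau-2^{-i_K}\ge u-1/K$, which suffices. If $u\ge2$, finiteness of $B_1^{\cC_{k+1}}(x')$ forces $c_k(x')\le1/\sqrt n\le v_k/2$. As $c_k(x_k)=v_k$ and $\|a_k\|\le1$, we get $\rho\ge v_k/2$. Hence $\rho^2/4\ge v_k^2/16\ge v_k/(8\sqrt n)$. This proves \eqref{eq:gain}.

Now combine \eqref{eq:mid} and \eqref{eq:gain} with $\Psi_k(x_k)\le\mu_k+1/(2K)$ and
$\gamma_kg_k^Tx'+\rho^2/4\ge\gamma_kg_k^Tx_k-\gamma_k^2\|g_k\|^2$. Taking the infimum over $x'$ yields
\[
\mu_{k+1}\ge\mu_k+\gamma_kg_k^Tx_k-\gamma_k^2\|g_k\|^2+\frac{v_k}{8\sqrt n}-\frac5{8K}.
\]
Sum over $k<t$ and use $\mu_t\le\Psi_t(y)\le\sum_{k<t}\gamma_kg_k^Ty+6$.
\end{proof}

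The total weight $W$ is random and may be small. The next lemma shows that this does not harm the gap.

\begin{lemma}\label{lem:gap}
For either schedule, $\E\big[[\Gap(\bar x_K)+1/W]_+\big]\le34/\sqrt M$.
\end{lemma}

\begin{proof}
Let $\cB$ be a run and $y\in\cX$. Monotonicity gives $F(y)^T(x_k-y)\le g_k^T(x_k-y)+e_k^T(y-x_k)$. Since $\|y\|\le1$ and $|t|\le(1+t^2)/2$,
\[
\sum_{k\in\cB}\gamma_ke_k^T(y-x_k)\le1+\frac12\Big\|\sum_{k\in\cB}\gamma_ke_k\Big\|^2+\frac12\Big(\sum_{k\in\cB}\gamma_ke_k^Tx_k\Big)^2 .
\]
Proposition~\ref{prop:run} therefore implies
\[
\sum_{k\in\cB}\gamma_kF(y)^T(x_k-y)\le8-\frac1{8\kappa}\sum_{k\in\cB}v_k+Y(\cB).
\]
The set $\cK$ is a union of at most two complete runs. Let $\bar Y$ be the sum of $Y(\cB)$ over them. Adding $F(y)^T(z-y)\le1$ and taking the supremum over $y$, we find
\[
W\,\Gap(\bar x_K)+1\le18-S/(8\kappa)+\bar Y.
\]
If $S\ge\Theta$, the right-hand side is at most $\bar Y$. Otherwise $W\ge\sqrt M$ by Lemma~\ref{lem:schedule}(d). In both cases
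\[
\Gap(\bar x_K)+1/W\le\bar Y/W+18/\sqrt M .
\]
It remains to show that $\E[\bar Y/W]\le16/\sqrt M$.

For the ladder, $\cK$ is predictable, and $W_{k+1}\ge W_k$ is $\cF_k$-measurable. Lemma~\ref{lem:errors}(a) with $\cB=\cK$ gives
\[
\E[Y_{k+1}/W_{k+1}\mid\cF_k]\le Y_k/W_k+2\gamma_k^2\mathbf 1\{k\in\cK\}/W_{k+1}.
\]
Thus $\E[\bar Y/W]\le2\,\E\sum_{k\in\cK}\gamma_k^2/W_{k+1}$. By Lemma~\ref{lem:schedule}(e),
\[
\sum_{k\in\cK}\frac{\gamma_k^2}{W_{k+1}}\le M^{-3/4}\sum_{k\in\cK}\frac{W_{k+1}-W_k}{\sqrt{W_{k+1}}}\le2M^{-3/4}\sqrt W\le\frac8{\sqrt M}.
\]

For bisection, let $\cB_\ell$ be the block at level $\ell$. Lemma~\ref{lem:errors}(a) gives $\E Y(\cB_\ell)\le2\omega_\ell^2T_\ell=2^{\ell+1}\omega_\ell$. If $\cB_\ell$ is retained, then $W\ge2^{\ell_-}\ge2^{\ell-1}$. Hence
\[
\E[\bar Y/W]\le\sum_{\ell=1}^L2^{1-\ell}\,\E Y(\cB_\ell)\le4\sum_{\ell=1}^L\omega_\ell\le\frac{16}{\sqrt M}.\qedhere
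\]
\end{proof}

We state the main result in the original units.

\begin{theorem}[Convergence rates of Algorithm~\ref{alg}]\label{thm:rates}
Let Assumptions~\ref{as:problem} and~\ref{as:samples} hold, and let $K\ge256$. Let $\kappa=\sqrt n$ for the barrier update and $\kappa=\sqrt K$ for the projection update. Algorithm~\ref{alg} uses at most $K$ samples of the mapping and $K$ sampled constraint evaluations, and it has the following guarantees.
\begin{enumerate}
\item[(i)] With either schedule,
\[
\E\big[[\Gap(\bar x_K)]_+\big]\le\frac{272\,GD}{\sqrt K}.
\]
\item[(ii)] With the ladder, and with $\Lambda\in[0,\infty]$ as in Remark~\ref{rem:mult},
\[
\E[V(\bar x_K)]\le C\,\frac{C_fD}K\Big(\kappa+\min\Big\{\log K\log\log K,\ \frac{\Lambda\kappa^2}{\sqrt K}\Big\}\Big).
\]
\item[(iii)] With bisection,
\[
\E[V(\bar x_K)]\le C\,\frac{C_fD}K\,(\kappa+\log\log\log K)\log\log K .
\]
\end{enumerate}
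\end{theorem}

\begin{proof}
We work in the units of Remark~\ref{rem:norm}. The oracle count is Lemma~\ref{lem:schedule}(b). Part (i) follows from Lemma~\ref{lem:gap} and $M>K/64$.

{\it Bounds without a multiplier.} By convexity and $W\ge1$,
\begin{equation}\label{eq:jensen}
V(\bar x_K)\le V(z)+\frac1W\sum_{k\in\cK}\gamma_kV(x_k).
\end{equation}
Let $\cB_{\rm in}$ be the initial run. Its weights vanish, so \eqref{eq:run} bounds its total violation by $56\kappa$. Hence
\begin{equation}\label{eq:warm}
V(z)\le\frac1M\sum_{k\in\cB_{\rm in}}V(x_k)\le\frac{2(56\kappa+Z(\cB_{\rm in}))}M,\qquad\text{so}\qquad\E V(z)\le\frac{114\kappa}M .
\end{equation}
Let $\bar Z$ be the maximum of $Z(\cB)$ over all executed blocks. Lemmas~\ref{lem:errors}(b) and~\ref{lem:schedule}(b) give $\mathbb P(\bar Z>t)\le14qe^{-t}$, and so $\E\bar Z\le1+\log(14q)$.

Since $v_k\le1$, a block $\cB$ at level $\ell$ has $\sum_{k\in\cB}v_k\le\theta_\ell+1$. Consequently,
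\[
\sum_{k\in\cB}\gamma_kV(x_k)\le2^\ell\cdot\frac{2(\theta_\ell+1+\bar Z)}{T_\ell}.
\]
Insert this in \eqref{eq:jensen}, and use Lemma~\ref{lem:schedule}(c) and $T_\ell\ge M/q$. We obtain
\[
\E V(\bar x_K)\le\frac{114\kappa}M+6\sup_{\ell\le L}\frac{\theta_\ell}{T_\ell}+\frac{6q\,(2+\log(14q))}M .
\]
For bisection, $\theta_\ell/T_\ell\le q\Theta/M$ and $q\le C\log\log K$, which proves (iii). For the ladder, $\theta_\ell/T_\ell=\Theta/M$ and $q\le\log K$, which proves (ii) with the first term of the minimum.

{\it The bound with a multiplier.} Consider the ladder with $\Lambda<\infty$, and write $\bar v=\E V(\bar x_K)\le1$. By \eqref{eq:mult}, $\Gap(\bar x_K)\ge-\Lambda V(\bar x_K)$. Lemma~\ref{lem:gap} then gives
\[
\E[1/W]\le34/\sqrt M+\Lambda\bar v .
\]
The sum $U=\sum_{k\in\cK}V(x_k)$ is at most $2S+2Z(\cK)$. Thus $\E U^2\le C\kappa^2$ by Lemmas~\ref{lem:errors}(b) and~\ref{lem:schedule}(e). We also have $\gamma_k\le M^{-3/4}\sqrt W$. From \eqref{eq:jensen}, \eqref{eq:warm} and the Cauchy--Schwarz inequality,
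\begin{align*}
\bar v&\le\frac{114\kappa}M+M^{-3/4}\,\E\frac U{\sqrt W}
\le\frac{114\kappa}M+C\kappa M^{-3/4}\Big(\frac{34}{\sqrt M}+\Lambda\bar v\Big)^{1/2}\\
&\le\frac{C\kappa}M+\frac{\bar v}2+\frac{C\Lambda\kappa^2}{M^{3/2}} .
\end{align*}
Rearranging completes the proof of (ii).
\end{proof}

In particular, under the assumptions of \cite{AJY}, the ladder with the barrier update has infeasibility at most $C\,C_fD\sqrt n/K$ for all $K\ge\max\{256,n\Lambda^2\}$. The multiplier affects only the onset of this rate.

The horizon need not be known. Corollary~1 of \cite{AJY} gives almost sure convergence of the infeasibility along a subsequence. Restarting our method gives rates along the whole sequence.

\begin{corollary}
Execute Algorithm~\ref{alg} with the barrier update for the budgets $2^8,2^9,\dots$ in turn, allotting each execution its full budget. For $k\ge256$, let $\hat x_k$ be the latest output available after $k$ steps. Then $\hat x_k$ satisfies the bounds of Theorem~\ref{thm:rates} with $k$ in place of $K$, up to absolute constants. Almost surely, for every $\eta>0$,
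\[
V(\hat x_k)=o(k^{-1+\eta}),\qquad[\Gap(\hat x_k)]_+=o(k^{-1/2+\eta}),
\]
and every accumulation point of $\{\hat x_k\}$ solves \eqref{prob}.
\end{corollary}

\begin{proof}
The last completed budget lies between $k/4$ and $k$, which gives the first claim. For each rational $\eta>0$, the series
\[
\sum_i\Big(2^{i(1-\eta)}V(\bar x_{2^i})+2^{i(1/2-\eta)}[\Gap(\bar x_{2^i})]_+\Big)
\]
has finite expectation, so its terms tend to zero almost surely. By continuity, every accumulation point has $V=0$ and $\Gap\le0$.
\end{proof}

The order $1/\sqrt K$ for the gap is unavoidable already for a constant mapping observed with noise \cite{NY}. For the infeasibility we use a hidden-sign construction, in the manner of lower bounds in learning theory \cite{EHKV}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le d\le\min\{n-1,K\}$ be an integer and $J=2K$. There is a finite family of instances of \eqref{prob} with affine constraints, $D=C_f=\sqrt2$, $G=1$ and $\Lambda=0$, for which the following holds. The instances share $X$, $F$, and a point of $X$ at which every $f_j\le-1/2$. Suppose a randomized method adaptively selects at most $K$ indices, learns the corresponding functions $f_j$ entirely, and returns $\hat x\in X$. If $\E\,\Gap(\hat x)\le1/(8\sqrt d)$ on every instance, then on some instance
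\[
\E V(\hat x)\ge\frac{\sqrt d}{16K}.
\]
\end{theorem}

\begin{proof}
Let $r=1/(2\sqrt d)$ and $X=[-1,0]\times[-r,r]^d$, with any further coordinates fixed at zero. Write $x=(t,u)$ and let $F\equiv(-1,0,\dots,0)$, without noise. Draw $\sigma\in\{-1,1\}^d$ uniformly. Independently, place the functions
\[
t+r-\sigma_iu_i,\qquad i=1,\dots,d,
\]
at uniformly random distinct indices in $\{1,\dots,J\}$. Let all other $f_j$ equal $-1$.

Every constraint is at most $-1/2$ at $(-1,0)$. The point $x^*=(0,r\sigma)$ is feasible. Hence $\Gap(t,u)=-t\ge0$ on $X$, and \eqref{eq:mult} holds with $\Lambda=0$.

Given the answers so far, the unseen functions are uniformly arranged among the unqueried indices. Each of the $d$ special functions is therefore seen with probability at most $K/J=1/2$. Let $\mathcal U$ be the set of those $i$ that remain unseen, so that $\E|\mathcal U|\ge d/2$. Condition on all answers and on the method's internal randomness. Then $\hat x=(t,u)$ and $\mathcal U$ are fixed, while $\sigma_i$ is uniform for each $i\in\mathcal U$. The conditional expectation of $JV(\hat x)$ is thus at least
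$|\mathcal U|(t+r)\ge r|\mathcal U|-d\,\Gap(\hat x)$. Averaging over the instance and the method,
\[
2K\,\E V(\hat x)\ge\frac{rd}2-\frac{rd}4=\frac{\sqrt d}8 .\qedhere
\]
\end{proof}

Suppose a method guarantees gap $\Gamma/\sqrt K$ for a constant $\Gamma\ge1$. For $n\ge2$ and $K\ge64\Gamma^2$, apply Theorem~\ref{thm:lower} with $d=\min\{n-1,\lfloor K/(64\Gamma^2)\rfloor\}$. The method's worst-case infeasibility is then $\Omega(\min\{\sqrt n,\sqrt K/\Gamma\}/K)$. Theorem~\ref{thm:rates}(ii), used with the update that has the smaller $\kappa$, attains this order in two regimes: for all feasible problems when $n\ge(\log K\log\log K)^2$, and in every dimension when $K\ge n\Lambda^2$.

\section{Conclusion}\label{sec:conc}
With one sampled constraint per iteration, the average violation can decrease like $\sqrt n/K$ while the dual gap keeps its optimal order $1/\sqrt K$. The guarantees are uniform in the number of constraints. Two questions remain. For $n<(\log K\log\log K)^2$ and no bound on the multiplier, our upper and lower bounds on infeasibility differ by a factor of at most $\mathcal O((\log\log K)^2)$, and we do not know the exact order. It is also open whether the barrier update can be replaced by one with $\mathcal O(n^2)$ arithmetic cost at the same rates.

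\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:barrier}}
(a) Nonnegativity follows from $\lambda-\log\lambda-1\ge0$, applied to the eigenvalues of $Q$. At $y\in\cX$ the matrix $\tau^2I$ is admissible, so $B^{\cC}_\tau(y)\le n(1+2\log(1/\tau))$. Hence
\[
R^{\cC}(y)\le1+\sum_{i\ge0}2^{-i}(1+2i\log2)=3+4\log2<6 .
\]

(b) and (c). We may assume that the right-hand side is finite. Let $Q$ and $Q'$ be admissible for $(\cC,x)$ and $(\cC',x')$, respectively. Put $\phi(x,Q)=n\|x\|^2+\tr Q-\log\det Q-n$. It suffices to find $Q''$, admissible for $(\cC,m)$, with
\begin{equation}\label{eq:goal}
\phi(m,Q'')\le\tfrac12\big(\phi(x,Q)+\phi(x',Q')\big)-\eta,
\end{equation}
where $\eta=0$ for (b) and $\eta=\log(9/8)$ for (c). Both claims then follow by taking infima over $Q$ and $Q'$.

Choose an invertible matrix $A$ and $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)\succ0$ with $Q=AA^T$ and $Q'=A\Delta^2A^T$. Write $s_c(y)=\tau-\sqrt n\,c(y)$ and $p=\sqrt n\,(x-x')$. Then
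\begin{equation}\label{eq:ids}
\nabla c^Tp=s_c(x')-s_c(x),\qquad n\|m\|^2+\tfrac14\|p\|^2=\tfrac n2\big(\|x\|^2+\|x'\|^2\big).
\end{equation}
For $c\in\cC$, the vector $b=A^T\nabla c$ satisfies $\|b\|\le s_c(x)$ and $\|\Delta b\|\le s_c(x')$.

The first candidate is $Q_1=\frac14A(I+\Delta)^2A^T$. It is admissible because $\frac12\|b+\Delta b\|\le s_c(m)$. Moreover, $Q_1\preceq(Q+Q')/2$ and
\[
\log\det Q_1=\tfrac12(\log\det Q+\log\det Q')+\sum_i\log\frac{(1+\delta_i)^2}{4\delta_i}.
\]
Every term in the sum is nonnegative, which proves (b). A term with $\delta_i\le1/2$ is at least $\log(9/8)$, which proves (c) if there is such a term.

Assume now the hypothesis of (c), and that $\delta_i>1/2$ for all $i$. Let $P=A\Delta A^T$. Then
\[
P\preceq(Q+Q')/2,\qquad P\preceq2Q',\qquad\log\det P=\tfrac12(\log\det Q+\log\det Q').
\]
The second candidate is $Q_2=P+\frac14pp^T$. It is admissible because, for $c\in\cC$, we have $s_c(m)\ge0$ and
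\[
\nabla c^TQ_2\nabla c=b^T\Delta b+\tfrac14(\nabla c^Tp)^2\le s_c(x)s_c(x')+\tfrac14\big(s_c(x')-s_c(x)\big)^2=s_c(m)^2 .
\]
By \eqref{eq:ids} and the determinant formula for a rank-one update, $Q_2$ satisfies \eqref{eq:goal} with $\eta=\log(1+\frac14p^TP^{-1}p)$.

Finally, let $c\in\cC'$ be the cut with $s_c(x)\le0$, and put $a=\nabla c$. Here $a\ne0$, since $c(x)>0$ and $c\le0$ on $\cX$. Admissibility of $Q'$ and \eqref{eq:ids} give
\[
0<\sqrt{a^TQ'a}\le s_c(x')\le a^Tp .
\]
Thus $a^TPa\le2(a^Tp)^2$. By the Cauchy--Schwarz inequality, $p^TP^{-1}p\ge(a^Tp)^2/(a^TPa)\ge1/2$. Hence $\eta\ge\log(9/8)$.\qed

\subsection{Proof of Lemma~\ref{lem:errors}}
(a) Given $\cF_k$, the vector $e_k$ has mean zero, so the cross terms in $Y_{k+1}-Y_k$ have mean zero. The conditional second moments of $\|g_k\|$, $\|e_k\|$ and $e_k^Tx_k$ are all at most $1$. The remaining terms therefore contribute at most $(1+\frac12+\frac12)\gamma_k^2$ if $k\in\cB$, and zero otherwise.

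(b) We have $v_k\in[0,1]$ and $\E[v_k\mid\cF_k]=V(x_k)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, it follows that $\E[e^{-v_k}\mid\cF_k]\le e^{-V(x_k)/2}$. Hence
\[
\exp\Big(\sum_{i\in\cB,\,i<k}\big(\tfrac12V(x_i)-v_i\big)\Big)
\]
is a supermartingale starting at $1$. Apply Markov's inequality at $k=K$.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}
Part (a) follows from $T_\ell\ge M2^{(\ell-L)/2}$, $2^L=\sqrt M$ and $\sum_{i\ge0}2^{-i/2}<4$. Since $1\le q\le M$, we also have
\begin{equation}\label{eq:T}
M/q\le T_\ell\le2M,\qquad T_\ell\le M2^{(\ell-L)/2}+2M/q ,
\end{equation}
and $T_\ell$ is nondecreasing in $\ell$.

{\it Bisection.} At most $q$ distinct levels are tested. By \eqref{eq:T} their lengths sum to at most $6M$, which gives (b). At termination, $\ell_+=\ell_-+1$ and $W\ge2^{\ell_-}$, which gives (c). If $\ell_-=L$, then $W\ge\sqrt M$. Otherwise a failed block is retained and $S\ge\Theta$. This is (d).

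{\it Ladder.} The level performs a nearest-neighbor walk on the integers, starting from $0$. Its upward and downward crossings of any given edge alternate.

For (b), consider any finite initial sequence of blocks. The blocks before the last one have total violation less than $\Theta$. A failed block at level $\ell$ has violation at least $\Theta T_\ell/M$. Therefore
\[
\sum_{\rm failed}T_\ell\le M+2M=3M .
\]
Set aside the first pass at each of the levels $0,\dots,L$. Every other pass, at a level $\ell$, is matched with a distinct earlier failure at level $\ell+1$. Using \eqref{eq:T} with $q=L$,
\[
\sum_{\rm passed}T_\ell\le\sum_{\ell=0}^LT_\ell+3M\le8M+3M .
\]
The lengths $T_\ell$ of all blocks thus sum to at most $14M$, and each is at least $M/q$. Adding the initial run proves (b). In particular the ladder terminates, and (d) follows from its stopping rule.

For (c), set aside the first failure at each level $\ell\le0$. Every other failure, at a level $\ell$, is matched with a distinct earlier pass at level $\ell-1$. Hence
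\[
\sum_{\rm failed}2^\ell\le2+2\sum_{\rm passed}2^\ell\le2W,
\]
because $W\ge1+\sum_{\rm passed}2^\ell$. Adding the passed blocks gives (c).

For (e), the violation before the last block is less than $\Theta$, and that block adds at most $\theta_\ell+1\le2\Theta+1$. By (a), $W\le1+14M\cdot M^{-1/2}\le16\sqrt M$. Suppose step $k$ is made at a level $\ell\ge1$. Then each of the levels $0,\dots,\ell-1$ has been passed, so $W_k\ge1+\sum_{i=0}^{\ell-1}2^i=2^\ell$. For $\ell\le0$, the bound $W_k\ge2^\ell$ is immediate. Now (a) gives $\gamma_k\le M^{-3/4}\sqrt{W_k}$.\qed

\end{document}
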